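\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\M}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proj}{\operatorname{Proj}}
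\allowdisplaybreaks

\title{\Large\bfseries Blow-up and Optimal Control for the 2D Boussinesq Equations with Finite Codimension Constraints in Rough No-Slip Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-dimensional Boussinesq equations projected onto the product $\M=\M_1\times\M_2$ of the unit $L^2$ spheres of velocity and temperature. Manna, Mohan and Satpathi proved the existence of optimal controls and first-order conditions on the torus, for $H^1$ data and unrestricted distributed controls. Their proof uses that every control has a global state. We show that this property fails in the presence of rough no-slip walls. For every viscosity there is a bounded domain, smooth except at one boundary point, in which a bounded force concentrates all the kinetic energy at that point in finite time. Without buoyancy the force can be arbitrarily small. We then extend the optimal control theorem in spite of this. For the same cost, which contains the enstrophy, an optimal control exists in every bounded open set, for all positive viscosities and diffusivities, all $L^2$ data on $\M$, and every closed convex set $K$ of control values on which the actuator $\cB$ is not constant. It satisfies
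\[
h^*(t)=\Proj_K\bigl(-\cB^*\pi_{y^*(t)}p(t)\bigr),
\]
where $p$ is the adjoint velocity and $\pi_y$ is the tangential projection. If the enstrophy is removed from the cost, existence can fail in the presence of a bounded background force.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Constrained PDEs and earlier work}
Heat flows that preserve finitely many integrals were studied by Rybka \cite{Ry} and by Caffarelli and Lin \cite{CL}. Caglioti, Pulvirenti and Rousset \cite{CPR} imposed constraints of this kind on the planar vorticity equation. Brze\'zniak, Dhariwal and Mariani \cite{BDM} projected the 2D Navier--Stokes equations (NSE) onto the unit sphere of $L^2$, which gives
\begin{equation}\label{cns}
y'+\nu Ay+B(y,y)=\nu\|\nabla y\|_{L^2}^2\,y .
\end{equation}
They proved global well-posedness on $\mathbb T^2$ and $\R^2$. They also pointed out that their argument does not cover general bounded domains, since it needs the identity $(B(y,y),Ay)=0$. This obstacle is recalled in the recent paper \cite{LSST}.

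Optimal control of \eqref{cns} was considered by Satpathi \cite{Sa} and Mohan \cite{Mo}, in the tradition of Abergel and Temam \cite{AT}. The work closest to ours is that of Manna, Mohan and Satpathi \cite{MMS} on the constrained Boussinesq system. On $\mathbb T^2$, for $H^1$ data and controls ranging over all square integrable solenoidal fields, they prove global well-posedness \cite[Theorem 2.4]{MMS}, existence of an optimal control \cite[Theorem 3.2]{MMS} and, as their main result, first-order optimality conditions \cite[Theorem 4.1]{MMS}.

\subsection{The constrained Boussinesq equations and physical motivation}
The velocity $y$, pressure $\varpi$ and temperature $\theta$ of a buoyant fluid with fixed kinetic energy and fixed thermal $L^2$ norm satisfy
\[
\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\varpi=\beta\theta e_2+f+\mu y,\qquad \operatorname{div}y=0,\qquad
\partial_t\theta-\kappa\Delta\theta+y\cdot\nabla\theta=\tilde\mu\theta .
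\]
The multipliers $\mu(t)$, $\tilde\mu(t)$ keep both norms equal to one. Convection usually takes place in a container, and an actual control is bounded and acts on a small part of the fluid. We therefore allow no-slip walls, general actuators and constraints on the control values.

\subsection{Objectives, main difficulties and contributions}
A wall can create enstrophy, and the constraint returns to the flow all the energy that viscosity removes. As a result, the energy identity gives no bound on $\int\|\nabla y\|_{L^2}^2dt$. Our aim is to decide which conclusions of \cite{MMS} survive this loss. The contributions are the following.
\begin{enumerate}
\item \emph{Global well-posedness fails in general bounded domains} (Theorem \ref{blow}). For every $\nu>0$ we construct a no-slip domain and an $H^1$ datum for which \eqref{cns}, with an arbitrarily small bounded force, blows up in finite time. The Boussinesq system does so with a force of norm at most $\beta+\eps_0$, where $\eps_0>0$ is arbitrary.
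\item \emph{The optimal control theorem holds in every bounded open set} (Theorems \ref{exist} and \ref{main}). There is no restriction on $\nu,\kappa>0$, and the data need only be in $L^2$. Existence holds for any closed convex set of control values that produces two different forces. The minimum principle holds for any set of control values, convex or not.
\item \emph{The enstrophy term in the cost cannot be omitted} from this existence theorem (Remark \ref{sharp}).
\end{enumerate}
The domain in the first item has infinitely many holes accumulating at a point, and the force is not zero. We make no claim about blow-up in smooth domains.

The singular solution passes its energy along a chain of shrinking annuli. Its main ingredient is an exact orbit of \eqref{cns} from one steady state to another of \emph{higher} enstrophy, which cannot exist on the torus. The orbit comes from a $1{:}2$ resonance of Stokes modes whose interaction is due to the walls. Heteroclinic orbits in $1{:}2$ resonances are familiar from \cite{AGH}, and the plan of repeating one transfer at successive scales is in the spirit of \cite{CKSTT,Tao}.

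For the control problem we follow the principle of Lions and Fursikov \cite{Li,Fu} that the cost may supply an estimate missing from the equation. Two difficulties remain. The cost does not contain $\nabla\theta$, so we need a backward uniqueness estimate for drifts in the energy class. Also, it is not evident that any permitted control has a global state. We obtain one by switching finitely often between two arbitrary forces.

\subsection{Outline of the paper}
Section \ref{s2} contains the local theory and the switching construction. Section \ref{s3} constructs the singular solution. Section \ref{s4} treats the existence of optimal controls and the linearized and adjoint systems. The optimality conditions are proved in Section \ref{s5}.

\section{Well-posedness of the system}\label{s2}
Throughout, $\nu,\kappa,T>0$ and $\beta\ge0$.

\subsection{Functional setting}
We treat three settings together.
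\begin{itemize}
\item[(D)] $\OO\subset\R^2$ is any nonempty bounded open set, $H=L^2(\OO)$ and $V=H^1_0(\OO)$.
\item[(N)] $\OO\subset\R^2$ is a bounded connected Lipschitz domain, $H$ is the mean-zero subspace of $L^2(\OO)$, and $V=H^1(\OO)\cap H$. This describes insulated walls.
\item[(P)] $\OO=\mathbb T^2$, with $H,V$ as in (N).
\end{itemize}
Let $\mathcal D$ be the space of smooth divergence-free fields with compact support in $\OO$, or with zero mean in case (P). Its closures in $L^2$ and $H^1$ are $\HH$ and $\VV$. Put $\cH=\HH\times H$ and $\cV=\VV\times V$. The embedding $\cV\subset\cH$ is compact. We write $(\cdot,\cdot)$ and $|\cdot|$ for the $L^2$ product and norm, $|\cdot|_r$ for the $L^r$ norm, and $\|z\|=|\nabla z|$. We use the inequalities
\begin{equation}\label{lady}
|z|_4^2\le C|z|\|z\|\quad(z\in V\text{ or }\VV),\qquad
|y|_{2\ell}^2\le C\ell\,|y|^{2/\ell}\|y\|^{2-2/\ell}\quad(y\in\VV,\ \ell\ge1).
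\end{equation}
The first is Ladyzhenskaya's, with an absolute constant in case (D). The second holds on $\R^2$ with $C$ independent of $\ell$ \cite{Oz}. It transfers to $\VV$ by zero extension, or by a cut-off and Poincar\'e's inequality in case (P).

\subsection{Linear and bilinear operators}
The Dirichlet form defines $A:\VV\to\VV'$ and $\mathcal A:V\to V'$. Set $\mathbb A=\operatorname{diag}(\nu A,\kappa\mathcal A)$ and
\[
\langle B(y,u),w\rangle=b(y,u,w)=\int_\OO(y\cdot\nabla)u\cdot w\,dx=-b(y,w,u).
\]
Then $\|B(y,u)\|_{\VV'}\le|y|_4|u|_4$, and similarly $\|y\cdot\nabla\theta\|_{V'}\le|y\theta|\le|y|_4|\theta|_4$. For a compact interval $I=[s,s']$ let
\[
\cE(I)=C(I;\cH)\cap L^2(I;\cV),\quad \cG(I)=L^2(I;\cV')+L^1(I;\cH),\quad \cW(I)=\{Z\in\cE(I):Z'\in\cG(I)\}.
\]
By \eqref{lady}, $\cE(I)\subset L^4(I\times\OO)$. We use the following standard facts, which follow by expansion in eigenfunctions of $\mathbb A$. For $G\in\cG(I)$ and given $Z(s)\in\cH$, the equation $Z'+\mathbb AZ=G$ has a unique solution in $\cW(I)$, and
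\begin{equation}\label{lin}
\|Z\|_{\cE(I)}\le C\bigl(|Z(s)|+\|G\|_{\cG(I)}\bigr)
\end{equation}
with $C$ independent of $I$. The product rule holds for $(Z,\Psi)$ when $Z,\Psi\in\cW(I)$.

\begin{lemma}\label{pert}
{\rm(i)} $L^{4/3}(I\times\OO)$ maps boundedly into $\cG(I)$, uniformly in $I$.

{\rm(ii)} Let $\cK(t):\cV\to\cV'$ be linear. Suppose that the norm of $\cK:\cE(I')\to\cG(I')$ tends to zero with the length of $I'\subset I$, uniformly in $I'$. Then $Z\mapsto(Z'+\mathbb AZ-\cK Z,Z(s))$ is an isomorphism from $\cW(I)$ onto $\cG(I)\times\cH$.
\end{lemma}
\begin{proof}
(i) Let $G$ have norm one and put $g(t)=|G(t)|_{4/3}$. Split the functional $G(t)$ at the spectral level $g(t)^{4/3}$ of $\mathbb A$. By \eqref{lady}, the low part has $\cH$ norm at most $Cg^{4/3}$ and the high part has $\cV'$ norm at most $Cg^{2/3}$.

(ii) Use \eqref{lin} and a Neumann series on finitely many consecutive short intervals.
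\end{proof}

\subsection{Abstract formulation of the constrained system}
Let $\M_1,\M_2$ be the unit spheres of $\HH,H$, and let $\pi_yw=w-(w,y)y$. For $f\in L^1(0,T;\HH)$ we study
\begin{equation}\label{sys}
\begin{cases}
y'+\nu Ay+B(y,y)=\mu y+F,\\
\theta'+\kappa\mathcal A\theta+y\cdot\nabla\theta=\kappa\|\theta\|^2\theta,
\end{cases}
\qquad
\begin{aligned}
F&=\beta\Proj_\HH(\theta e_2)+f,\\ \mu&=\nu\|y\|^2-(F,y).
\end{aligned}
\end{equation}
In case (P) this is the system of \cite{MMS}. We abbreviate it as $X'+\mathbb AX=N(X,f)$, where $X=(y,\theta)$. The map $N:\cE(I)\times L^1(I;\HH)\to\cG(I)$ is a continuous polynomial, since its transport terms lie in $L^2(I;\cV')$ and its other terms in $L^1(I;\cH)$.

\begin{definition}
A \emph{solution} on $I=[s,s']$ is an $X\in\cW(I)$ satisfying \eqref{sys} with $X(s)\in\M=\M_1\times\M_2$. For a fixed $X_0\in\M$, we denote by $\cR$ the set of $f\in L^1(0,T;\HH)$ for which there is a solution on $[0,T]$ with $X(0)=X_0$.
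\end{definition}
Solutions stay on $\M$, because $(|y|^2-1)'=2\mu(|y|^2-1)$ and $(|\theta|^2-1)'=2\kappa\|\theta\|^2(|\theta|^2-1)$. We also record that, for $y_\pm\in\M_1$ and $\mu_\pm\in\R$,
\begin{equation}\label{sphere}
(\mu_+y_+-\mu_-y_-,\,y_+-y_-)=\tfrac12(\mu_++\mu_-)|y_+-y_-|^2 .
\end{equation}

\subsection{Local well-posedness and continuation}
We first show that the temperature cannot become singular before the velocity. The method is that of Dirichlet quotients \cite{BT}; see \cite{Ku} for logarithmic versions and \cite{MD} for the quotient of the $L^2$ and $H^{-1}$ norms. No elliptic regularity is needed.

\begin{lemma}\label{temp}
Let $I=[s,s']\subset[0,T]$, $\theta_s\in\M_2$, and $y\in L^2(I;\VV)$ with $|y(t)|=1$ and $\int_I\|y\|^2\le M$. The second equation of \eqref{sys} has a unique solution on $I$ with $\theta(s)=\theta_s$, and $\int_I\|\theta\|^2\le C(M,\theta_s,\kappa,T,\OO)$.
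\end{lemma}
\begin{proof}
By Lemma \ref{pert}(ii), the problem $u'+\kappa\mathcal Au+y\cdot\nabla u=0$, $u(s)=\theta_s$, has a unique solution, and $u'\in L^2(I;V')$. The substitutions $\theta=u/|u|$ and $u=\exp(-\kappa\int_s^t\|\theta\|^2)\,\theta$ exchange the two equations. So it suffices to bound $|u|$ from below, a priori, on an interval starting at $s$ on which $u\neq0$.

Let $(\cdot,\cdot)_*$ and $|\cdot|_*$ be the product and norm of $V'$. Put
\[
z=u/|u|_*,\qquad Q=|z|^2,\qquad R=\mathcal Az-Qz,\qquad g=y\cdot\nabla z,\qquad\Lambda=\|y\|^2 .
\]
Then $(R,z)_*=0$, $\|z\|^2=|R|_*^2+Q^2$ and $z'=-\kappa R-g+(g,z)_*z$. Hence
\begin{equation}\label{quot}
(\log|u|_*)'=-\kappa Q-(g,z)_*,\qquad Q'=2(z',R)_*\le-\kappa|R|_*^2+\kappa^{-1}|g|_*^2 .
\end{equation}
For $\ell\ge2$, H\"older's inequality, interpolation between $L^2$ and $L^4$, and \eqref{lady} give
\[
|g|_*^2\le|y|_{2\ell}^2|z|_{2\ell/(\ell-1)}^2\le C\ell(\Lambda Q)^{1-1/\ell}\bigl(|R|_*^{2/\ell}+Q^{2/\ell}\bigr)
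\le\tfrac{\kappa^2}2|R|_*^2+C\ell\Lambda Q\,(1+Q^{1/\ell}).
\]
The last step uses Young's inequality, the bound $\ell^{\ell/(\ell-1)}\le2\ell$, and the lower bound on $\Lambda$ from Poincar\'e's inequality. At each time choose $\ell=\log(e^2+Q)$, so that $Q^{1/\ell}\le e$. Then
\[
Q'+\tfrac\kappa2|R|_*^2\le C\Lambda Q\log(e^2+Q).
\]
It follows that $\log(e^2+Q)\le e^{CM}\log(e^2+Q(s))$. This bounds $\int|R|_*^2$, and then $\int|g|_*^2$. The first identity in \eqref{quot} now bounds $|u|_*$, and hence $|u|$, from below.
\end{proof}

\begin{theorem}\label{local}
Let $s\in[0,T)$, $X_s\in\M$ and $f\in L^1(0,T;\HH)$. There is a unique maximal solution of \eqref{sys} with $X(s)=X_s$. Either it is a solution on $[s,T]$, or it is defined on $[s,T_*)$ with $T_*\le T$ and $\int_s^{T_*}\|y\|^2=\infty$.
\end{theorem}
\begin{proof}
Let $X_L(t)=e^{-(t-s)\mathbb A}X_s$ and $0<r\le1$. Take $I=[s,s']$ so short that $\|X_L\|_{L^2(I;\cV)}+\|X_L\|_{L^4(I\times\OO)}\le r$ and $\int_I(1+|f|)\le r^2$. If $\|X-X_L\|_{\cE(I)}\le r$, then $\sup_I|X|\le3$, and the norms of $X$ in $L^2(I;\cV)$ and $L^4(I\times\OO)$ are at most $Cr$. On this ball $N(\cdot,f)$ is therefore bounded by $Cr^2$ in $\cG(I)$, with Lipschitz constant $Cr$. For small $r$, \eqref{lin} and the contraction principle give a solution. Any solution lies in the ball once $I$ is short enough, which gives uniqueness.

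Suppose that $X$ is defined on $[s,T_*)$ and $\int_s^{T_*}\|y\|^2<\infty$. By Lemma \ref{temp}, $X\in L^2(s,T_*;\cV)$, so $N(X,f)\in\cG([s,T_*])$. Thus $X$ extends to a solution on $[s,T_*]$, and it can be continued if $T_*<T$.
\end{proof}

\subsection{Global solutions by switching}
When the enstrophy is large, the term $\mu y$ amplifies every large-scale component of $y$. We use a weak force to stop one such component from being cancelled. Since that component is bounded, it can be amplified only a limited number of times.

\begin{proposition}\label{switch}
Let $X_0\in\M$, $f\in L^\infty(0,T;\HH)$ and $\phi\in\HH\setminus\{0\}$. There is a function $\sigma:[0,T]\to\{-1,1\}$ with finitely many jumps such that $f+\sigma\phi\in\cR$.
\end{proposition}
\begin{proof}
\textbf{Step 1: two observables.} Choose $\varphi=(\varphi_1,\varphi_2)\in\mathcal D$ with $(\phi,\varphi)=1$. Along a solution with force $f+\sigma\phi$ put $a=(y,\varphi)$ and $g=(\theta,\varphi_2)$. Then
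\begin{equation}\label{obs}
a'=\mu a+G,\qquad G=\Phi(y)+\beta g+(f,\varphi)+\sigma,\qquad\Phi(y)=\nu(y,\Delta\varphi)+b(y,\varphi,y).
\end{equation}
The function $\Phi$ is bounded and Lipschitz on $\M_1$ for the $L^2$ norm. So $|G|,|F|\le C_0$, where $C_0$ does not depend on the solution or on $\sigma$. Similarly,
\[
\bigl|g'-\kappa\|\theta\|^2g\bigr|=|\kappa(\theta,\Delta\varphi_2)+(\theta y,\nabla\varphi_2)|\le C_1 .
\]
Hence $|g|'\ge\kappa\|\theta\|^2|g|-C_1\ge|g'|-2C_1$ almost everywhere. On any interval of existence,
\begin{equation}\label{bv}
\int|g'|\,dt\le|\varphi|+2C_1T .
\end{equation}

\textbf{Step 2: one switch.} Define $L$ by $e^L=6(1+2C_0)$. Let $\delta>0$ be small, with $e^{C_0\delta}\le2$. Given $s<T$ and a state in $\M$ at time $s$, let $X_\pm$ be its continuations with $\sigma=\pm1$. Let $s'$ be the first time $t>s$ at which
\[
t=T,\qquad\text{or}\quad t=s+\delta,\qquad\text{or}\quad\max_\pm\ \nu\int_s^t\|y_\pm\|^2=L .
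\]
By Theorem \ref{local}, both continuations exist on $[s,s']$. We claim that, if $\delta$ is small independently of $s$ and of the state, one of them has one of the following properties:
\begin{itemize}
\item[(a)] $s'=T$ or $s'=s+\delta$;
\item[(b)] $\beta\int_s^{s'}|g'|\ge\frac14$;
\item[(c)] $|a(s')|\ge2|a(s)|$ and $a(s')\ne0$.
\end{itemize}
Suppose that (a) and (b) fail for both. Put $\tau=s'-s$ and $w=y_+-y_-$. By \eqref{sphere} and \eqref{lady},
\begin{align*}
\tfrac12(|w|^2)'+\nu\|w\|^2&=-b(w,y_-,w)+\tfrac12(\mu_++\mu_-)|w|^2+(F_+-F_-,w)\\
&\le\tfrac\nu2\|w\|^2+C(1+\|y_+\|^2+\|y_-\|^2)|w|^2+2C_0|w| .
\end{align*}
Gr\"onwall's inequality gives $\sup|w|+\|w\|_{L^2(s,s';\VV)}\le C_L\tau$, and so $\int_s^{s'}|\mu_+-\mu_-|\le C_L\tau$. The factors $E_\pm(t)=\exp(-\int_s^t\mu_\pm)$ therefore satisfy
\[
\tfrac12e^{-L}\le E_\pm\le2,\qquad|E_+-E_-|\le C_L\tau .
\]
One of $E_\pm(s')$ is at most $2e^{-L}$, so both are at most $3e^{-L}$ for small $\delta$. By \eqref{obs},
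\[
D_\pm:=E_\pm(s')a_\pm(s')=a(s)+\int_s^{s'}E_\pm G_\pm\,dt .
\]
Since (b) fails, $G_+-G_-\ge2-\frac12-C_L\tau\ge\frac54$. Put $\omega=\int_s^{s'}E_+\ge\frac12e^{-L}\tau$. For small $\delta$,
\[
D_+-D_-\ge\tfrac54\omega-C_0C_L\tau^2\ge\omega .
\]
Thus $D=\max_\pm|D_\pm|\ge\omega/2>0$, and $|a(s)|\le|D_+|+C_0\omega\le(1+2C_0)D$. The continuation that attains $D$ has $|a(s')|\ge e^LD/3\ge2|a(s)|$. This is (c).

\textbf{Step 3: iteration.} Start at time $0$ and repeat Step 2, always keeping a continuation given by the claim. Suppose that $T$ is not reached in finitely many steps. Case (a) occurs finitely often, and so does (b), by \eqref{bv}. Hence (c) holds at every step from some point on, and $a$ is unbounded. This contradicts $|a|\le|\varphi|$.
\end{proof}

\section{Failure of global well-posedness}\label{s3}
In this section we work in setting (D).

\begin{theorem}\label{blow}
Let $\nu,T,\eps_0>0$. There exist a bounded connected open set $\OO\subset\R^2$ whose boundary is smooth except at one point $x_*$, a datum $y_0\in\VV\cap\M_1$, and a force with $\|f_0\|_{L^\infty(0,T;\HH)}\le\eps_0$, with the following properties.
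\begin{itemize}
\item[\rm(i)] For $\beta=0$ and $f=f_0$, the velocity starting from $y_0$ exists on $[0,T)$. As $t\uparrow T$, its energy density converges weakly to the Dirac mass at $x_*$, and $\|y(t)\|\to\infty$.
\item[\rm(ii)] For all $\kappa>0$, $\beta\ge0$ and $\theta_0\in\M_2$, there is a force with $\|f\|_{L^\infty(0,T;\HH)}\le\beta+\eps_0$ whose maximal solution starting from $(y_0,\theta_0)$ has this same velocity. In particular $f\notin\cR$.
\end{itemize}
\end{theorem}

\subsection{A resonance in the channel}
In the channel $\{(x,z):|z|<1\}$, the stream function of a Stokes eigenfunction solves $\Delta^2\psi=-\lambda\Delta\psi$. Take $\psi=g(z)\sin qx$ with $q>0$ and $g=g'=0$ at $z=\pm1$. Poincar\'e's inequality gives $\lambda=q^2+\omega^2$ with $\omega\ge\pi/2$. Solving for $g$, we find
\[
\omega\tan\omega=-q\tanh q\quad(g\text{ even}),\qquad\omega\cot\omega=q\coth q\quad(g\text{ odd}).
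\]
The two equations have no common root, so the eigenvalues are simple for each $q$. Let $\omega_1(k)\in(\frac{3\pi}2,2\pi)$ be the even root for $q=k$, and $\omega_2(k)\in(\pi,\frac{3\pi}2)$ the odd root for $q=2k$. The corresponding eigenvalues are $\lambda_1(k)=k^2+\omega_1^2$ and $\lambda_2(k)=4k^2+\omega_2^2$. The stream functions are $\psi_1=g_1\sin kx$ and $\psi_2=g_2\sin2kx$, where
\[
g_1=\frac{\cos\omega_1z}{\cos\omega_1}-\frac{\cosh kz}{\cosh k},\qquad g_2=\frac{\sin\omega_2z}{\sin\omega_2}-\frac{\sinh2kz}{\sinh2k}.
\]
Write $\Sigma=(0,2\pi/k)\times(-1,1)$ and $\{\psi,\chi\}=\psi_x\chi_z-\psi_z\chi_x$.

\begin{lemma}\label{res}
There is $k_0\in(2,4)$ such that $\lambda_1(k_0)=\lambda_2(k_0)=:\lambda$ and $\lambda_1'(k_0)\ne\lambda_2'(k_0)$. For $k=k_0$, all eigenvalues with $q\ge3k$ exceed $\lambda$, and $\int_\Sigma\Delta\psi_1\{\psi_1,\psi_2\}\ne0$.
\end{lemma}
\begin{proof}
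Let $D=\lambda_2-\lambda_1=3k^2+\omega_2^2-\omega_1^2$. We have $D(4)>48-3\pi^2>0$. At $k=2$ the root equations give $\tan\omega_2<\sqrt3$ and $|\tan\omega_1|<\frac12$. So $\omega_2<\frac{4\pi}3$, $\omega_1>2\pi-\frac12$ and $D(2)<12+18-32<0$. The root $\omega_1$ decreases with $k$. Also $(\omega\cot\omega)'\le-\omega/2$ for $\omega>\pi$, and $0<(q\coth q)'<1$, so $(\omega_2^2)'\ge-8$. Thus $D'\ge6k-8>0$ on $[2,4]$, which gives $k_0$. From now on $k=k_0$. Since $k>2$, we have $9k^2+\pi^2/4>4k^2+9\pi^2/4>\lambda$, which settles $q\ge3k$.

Put $\Gamma=\cosh k\cos\omega_1\ne0$ and $\zeta=k+i\omega_1$. From $\Delta\psi_1+\lambda\psi_1=-\lambda\cosh kz\,\sin kx/\cosh k$ we get
\[
\{\Delta\psi_1,\psi_1\}=\frac{k\lambda}{2\Gamma}W(z)\sin2kx,\qquad
W=\omega_1\cosh kz\sin\omega_1z+k\sinh kz\cos\omega_1z=\operatorname{Re}(\bar\zeta\sinh\zeta z).
\]
As $\int_\Sigma\Delta\psi_1\{\psi_1,\psi_2\}=\int_\Sigma\{\Delta\psi_1,\psi_1\}\psi_2$, it remains to compute $\int_{-1}^1Wg_2$. The function $g_2$ is annihilated by $(\partial_z^2+\omega_2^2)(\partial_z^2-4k^2)$. Moreover $g_2''(1)=-\lambda$ and $g_2'''(1)=-2k\lambda\coth2k$. Integration by parts gives
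\[
(\zeta^2+\omega_2^2)(\zeta^2-4k^2)\int_{-1}^1g_2\sinh\zeta z\,dz=-2\lambda\bigl(\zeta\cosh\zeta-2k\coth2k\,\sinh\zeta\bigr).
\]
With $t=\tanh k$, the equation for $\omega_1$ gives $\cosh\zeta=\Gamma(1-ikt^2/\omega_1)$ and $\sinh\zeta=\Gamma t(1-ik/\omega_1)$. Since $2\coth2k=(1+t^2)/t$, the last bracket equals $i\lambda\Gamma/\omega_1$. The resonance gives $\zeta^2+\omega_2^2=-2k\bar\zeta$. Therefore
\[
\int_{-1}^1Wg_2\,dz=\frac{\lambda^2\Gamma}{k\omega_1}\operatorname{Re}\frac{i}{\zeta^2-4k^2}=\frac{2\lambda\Gamma}{9k^2+\omega_1^2}\neq0.\qedhere
\]
\end{proof}

\subsection{Thin annuli}
Let $m$ be a large integer, let $(k,\sigma)$ be near $(k_0,1)$, and put $\delta=k/m$. The map $(x,z)\mapsto\sigma^{-1/2}\delta^{-1}e^{\delta(z+ix)}$ wraps the channel onto an annulus $\Omega(k,\sigma)$, made of $m$ copies of $\Sigma$. Its conformal factor is $\sigma^{-1/2}e^{\delta z}$.

Call a velocity field on the annulus \emph{symmetric} if it is invariant under rotation by $2\pi/m$ and under reflection in the real axis. Call it \emph{doubly symmetric} if it is also invariant under rotation by $\pi/m$. The operators in \eqref{cns} preserve both classes. Symmetric fields in $\VV$ have stream functions $\sum_{j\ge1}g^{(j)}(z)\sin jkx$ with $g^{(j)}\in H^2_0(-1,1)$, and only even $j$ occur for doubly symmetric fields. If $y,w$ have stream functions $\psi,\chi$, then
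\begin{equation}\label{forms}
|y|^2=m\int_\Sigma|\nabla\psi|^2,\quad\|y\|^2=m\sigma\int_\Sigma e^{-2\delta z}|\Delta\psi|^2,\quad b(y,y,w)=\pm m\sigma\int_\Sigma e^{-2\delta z}\Delta\psi\{\psi,\chi\},
\end{equation}
with a sign fixed by the orientation.

The two quadratic forms are diagonal in $j$. By min--max, the eigenvalues for each $j$ differ from $\sigma$ times those of the channel by a factor in $[e^{-2\delta},e^{2\delta}]$. By Lemma \ref{res}, the Stokes operator on symmetric fields has orthonormal eigenfunctions $w_1,w_2$, with $j=1,2$, whose eigenvalues are $\sigma\lambda_j(k)+O(1/m)$. The rest of its spectrum stays at a fixed positive distance from $\lambda$.

These two eigenvalues are simple for their $j$, and the forms depend continuously on the parameters. So the profiles of $\sqrt m\,w_j$ converge in $H^2(-1,1)$, up to sign, to nonzero multiples of $g_j$ as $m\to\infty$ and $(k,\sigma)\to(k_0,1)$. By \eqref{forms} and Lemma \ref{res}, we may choose the sign of $w_2$ so that
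\[
\sqrt m\;b(w_1,w_1,w_2)\to-c_0<0 .
\]
Define
\[
\eps=\frac{c_0}{\nu\sqrt m},\qquad\widetilde B=\frac{B}{\nu\eps}=\frac{\sqrt m}{c_0}B .
\]
Symmetry gives $b(w_2,w_2,w_1)=0$. Hence, for $y=aw_1+dw_2$, skew-symmetry of $b$ yields
\begin{equation}\label{coef}
\langle\widetilde B(y,y),w_1\rangle=(1+o(1))\,ad,\qquad\langle\widetilde B(y,y),w_2\rangle=-(1+o(1))\,a^2 .
\end{equation}
Ladyzhenskaya's inequality on one cell gives $|y|_4^2\le Cm^{-1/2}|y|\|y\|$ for symmetric $y$. So $|\langle\widetilde B(y,u),w\rangle|\le C\|y\|\|u\||w|^{1/2}\|w\|^{1/2}$ for symmetric fields. Summing over dyadic spectral pieces of $w$, we obtain
\begin{equation}\label{Bbound}
|A^{-1/3}\widetilde B(y,u)|\le C\|y\|\|u\|,\qquad\text{with $C$ independent of }m .
\end{equation}

The map $(k,\sigma)\mapsto\sigma(\lambda_1(k),\lambda_2(k))$ is a local diffeomorphism at $(k_0,1)$, and $1/m=O(\eps^2)$. We can therefore choose annuli $\Omega_1,\Omega_2$ such that the two eigenvalues of $\Omega_j$ are $\lambda+\eps\alpha_j+o(\eps)$ and $\lambda+\eps\gamma_j+o(\eps)$, where
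\[
(\alpha_1,\gamma_1)=(\tfrac12,-\tfrac16),\qquad(\alpha_2,\gamma_2)=(-\tfrac12,\tfrac16).
\]
Finally let $\Omega_3=\varrho\,\Omega_1$, with $\varrho=(1+\eps/(6\lambda))^{-1/2}<1$ and with the rescaled eigenfunctions of $\Omega_1$. Then $\gamma_3=0$.

\subsection{Connecting orbits}
On a disjoint union of annuli, the flows in the components are coupled only through the right side of \eqref{cns}. In particular their relative positions play no role. We use three configurations:
\begin{itemize}
\item[(0)] one annulus $\Omega_j$, with doubly symmetric fields;
\item[(1)] $\Omega_1\sqcup\Omega_2$, with symmetric fields;
\item[(2)] $\Omega_2\sqcup\Omega_3$, with doubly symmetric fields.
\end{itemize}
In each one, let $\mathcal N$ be the span of those $w_1,w_2$ that belong to the class. We identify $\mathbf x\in\mathcal N$ with its coordinates $a_j,d_j$ along $w_1,w_2$ in $\Omega_j$. The $a_j$ are absent in (0) and (2). Consider the reduced system $\dot{\mathbf x}=G(\mathbf x)$, with time variable $s$:
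\begin{equation}\label{ode}
\dot a_j=(\mu-\alpha_j-d_j)a_j,\qquad\dot d_j=(\mu-\gamma_j)d_j+a_j^2,\qquad\mu=\sum_j(\alpha_ja_j^2+\gamma_jd_j^2)+1-|\mathbf x|^2 .
\end{equation}
The term $1-|\mathbf x|^2$ only serves to make the unit sphere attracting. Substitution shows that the following curves $\mathbf x_0$ are solutions on the sphere:
\begin{align*}
&(0)\quad d_j\equiv\pm1;\\
&(1)\quad a_1=a_2=\tfrac12\sqrt{1-S^2},\quad d_1=\tfrac12(S-1),\quad d_2=\tfrac12(S+1),\quad\text{where }S=\tanh(s/3)\text{ and }\mu=S/6;\\
&(2)\quad d_2=(1+e^{s/3})^{-1/2},\quad d_3=-(1+e^{-s/3})^{-1/2}.
\end{align*}
Orbit (1) carries the energy from the level $\gamma_1=-\frac16$ up to $\gamma_2=\frac16$. Orbit (2) carries it down to $\gamma_3=0$, in a smaller copy of the first annulus.

For a Banach space $E$, let $\mathcal C(E)$ be the space of continuous $u:\R\to E$ with limits $u(\pm\infty)$ and finite norm
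\[
\sup_s\|u(s)\|_E+\max_\pm\sup_{s\ge0}e^{s/8}\|u(\pm s)-u(\pm\infty)\|_E .
\]
Bounded multilinear maps act boundedly on these spaces. So does convolution with a kernel whose norm is integrable against $e^{|s|/8}$. Each $\mathbf x_0$ belongs to $\mathcal C(\mathcal N)$.

\begin{lemma}\label{trans}
In each configuration, the equilibria $\mathbf x_0(\pm\infty)$ are hyperbolic, and $\mathcal L=d/ds-DG(\mathbf x_0)$ has a bounded right inverse on $\mathcal C(\mathcal N)$.
\end{lemma}
\begin{proof}
In (0) the eigenvalue of $DG$ is $2(\gamma_j-1)$. In (1) the eigenvalues are $\frac13,\frac13,-\frac13,-\frac73$ at $-\infty$ and $\frac13,-\frac13,-\frac13,-\frac53$ at $+\infty$. In (2) they are $\frac16,-\frac53$ at $-\infty$ and $-\frac16,-2$ at $+\infty$.

By Palmer's theorem \cite[Lemma 4.2]{Pa}, an operator $d/ds-M(s)$ with hyperbolic limits $M(\pm\infty)$ is Fredholm from $C^1_b$ to $C_b$. Its index is the number of unstable eigenvalues at $-\infty$ minus the number at $+\infty$. In case (0), $\mathcal L$ is invertible. In cases (1) and (2) the index is one, and we show that the kernel is one-dimensional.

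Let $\xi$ be bounded with $\mathcal L\xi=0$. Then $n=\mathbf x_0\cdot\xi$ satisfies $\dot n=2(\mu-1)n$ with $\mu\le\frac16$. As $n$ is bounded on $\R$, it vanishes. This settles (2). In case (1), solutions on the sphere satisfy, with $d=d_2-d_1$,
\[
\frac{d}{ds}\log\frac{a_1}{a_2}=d-1,\qquad\dot d=\Bigl(\frac d2-1\Bigr)(a_1^2-a_2^2)+\frac16(d_1+d_2)(d^2-1).
\]
Let $\ell$ and $u$ be the variations of $\log(a_1/a_2)$ and of $d$ in the direction $\xi$. Then $u$ is bounded and
\[
\dot\ell=u,\qquad\dot u=\tfrac13Su-\tfrac14(1-S^2)\ell .
\]
In the variable $S$ this reads $(1-S^2)\ell_{SS}-3S\ell_S+\frac94\ell=0$. Put $S=\cos\vartheta$ and $\chi=\ell\sin\vartheta$. Then $\chi_{\vartheta\vartheta}+\frac{13}4\chi=0$ on $(0,\pi)$. Since $\ell$ grows at most linearly in $s$ and $\sin\vartheta=1/\cosh(s/3)$, we have $\chi(0)=\chi(\pi)=0$. But $\frac{13}4$ is not the square of an integer, so $\ell=u=0$. Together with $n=0$ these are three independent conditions on $\xi(0)\in\R^4$.

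Thus $\mathcal L$ is onto and has a bounded right inverse on $C_b$. Suppose that $\mathcal L\xi=g\in\mathcal C(\mathcal N)$ with $\xi$ bounded. On each half-line, $\dot\xi=DG(\mathbf x_0(\pm\infty))\xi+g(\pm\infty)+O(e^{-|s|/8})$. All the eigenvalues above are real with modulus greater than $\frac18$. Variation of constants then gives $\xi\in\mathcal C(\mathcal N)$, with the required bound.
\end{proof}

\begin{proposition}\label{het}
For large $m$, equation \eqref{cns} has steady states $U_j$ in $\Omega_j$, $j=1,2,3$, with $U_3=\varrho^{-1}U_1(\cdot/\varrho)$. For $j=1,2$ it has a solution $Y_j\in C_b(\R;\VV)$ in $\Omega_j\sqcup\Omega_{j+1}$ that converges exponentially in $\VV$ to $U_j$ as $t\to-\infty$ and to $U_{j+1}$ as $t\to+\infty$. All these fields have unit $L^2$ norm.
\end{proposition}
\begin{proof}
Fix a configuration and put $s=\nu\eps t$. On the unit sphere, \eqref{cns} is equivalent to
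\begin{equation}\label{slow}
\dot y=-\eps^{-1}(A-\lambda)y-\widetilde B(y,y)+(\mu_0+1-|y|^2)y,\qquad\mu_0=\eps^{-1}\langle(A-\lambda)y,y\rangle .
\end{equation}
Write $y=\mathbf x+\eps v$ with $\mathbf x\in\mathcal N$ and $v\perp\mathcal N$, and let $P^\perp$ be the projection onto $\mathcal N^\perp$. The contribution of $v$ to $\mu_0$ is $\eps\langle(A-\lambda)v,v\rangle$. By \eqref{coef} and \eqref{Bbound}, equation \eqref{slow} becomes
\begin{equation}\label{split}
\dot{\mathbf x}=G(\mathbf x)+R_1(\mathbf x,v),\qquad\eps\dot v+(A-\lambda)v=-P^\perp\widetilde B(\mathbf x,\mathbf x)+R_2(\mathbf x,v).
\end{equation}
Here $R_1$ and $A^{-1/3}R_2$ are polynomials of degree at most three from $\mathcal N\times(\VV\cap\mathcal N^\perp)$ to $\mathcal N$ and $\HH$. The norms of their coefficients tend to zero as $m\to\infty$.

On $\mathcal N^\perp$, the operator $\eps\,d/ds+A-\lambda$ is inverted by convolution with $\eps^{-1}g(s/\eps)$. The kernel $g(t)$ is $e^{-t(A-\lambda)}$ on the spectrum above $\lambda$ for $t>0$, and $-e^{-t(A-\lambda)}$ on the spectrum below $\lambda$ for $t<0$. The uniform spectral gap gives $\|A^{5/6}g(t)\|_{\HH\to\HH}\le C|t|^{-5/6}e^{-c|t|}$.

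Let $\mathbf x=\mathbf x_0+\xi$ with $\|\xi\|_{\mathcal C(\mathcal N)}\le1$. For large $m$, the second equation of \eqref{split} is then a contraction on a fixed ball of $\mathcal C(\VV\cap\mathcal N^\perp)$. Its solution $v[\xi]$ is bounded and Lipschitz in $\xi$, uniformly in $m$. With the right inverse from Lemma \ref{trans}, the first equation follows from
\[
\xi=\mathcal L^{-1}\bigl[G(\mathbf x_0+\xi)-G(\mathbf x_0)-DG(\mathbf x_0)\xi+R_1(\mathbf x_0+\xi,v[\xi])\bigr].
\]
This is a contraction on a small ball, and its fixed point tends to zero as $m\to\infty$. For the resulting solution of \eqref{slow}, $n=|y|^2-1$ satisfies $\dot n=2(\mu_0-|y|^2)n$, with $\mu_0-|y|^2\le-\frac56+o(1)$. Since $n$ is bounded on $\R$, it vanishes. So $y$ solves \eqref{cns} on the sphere, and its limits at $\pm\infty$ are steady states.

Configuration (0) provides steady states $U_1$ with $d_1\to-1$ and $U_2$ with $d_2\to1$. Equation \eqref{cns} and the sphere are invariant under $y\mapsto\varrho^{-1}y(\cdot/\varrho,t/\varrho^2)$, so $U_3$ is steady too. Configurations (1) and (2) provide $Y_1$ and $Y_2$.

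It remains to identify their limits. Consider two families of steady solutions of \eqref{split} in which $v$ stays bounded and $\mathbf x$ tends to the same hyperbolic equilibrium as $m\to\infty$. Their differences $(\hat{\mathbf x},\hat v)$ satisfy
\[
|\hat{\mathbf x}|\le o(1)(|\hat{\mathbf x}|+\|\hat v\|),\qquad\|\hat v\|\le C|\hat{\mathbf x}|+o(1)\|\hat v\|,
\]
so they vanish for large $m$. Apply this to each limit of $Y_j$ and the corresponding $U_j$ or $U_{j+1}$, extended by zero.
\end{proof}

\subsection{Proof of Theorem \ref{blow}}
\begin{proof}
\textbf{Step 1: a chain of annuli.} Fix $m$ as in Proposition \ref{het}. For $j\ge0$ let $\OO_{2j+1}$ and $\OO_{2j+2}$ be translates of $\varrho^j\Omega_1$ and $\varrho^j\Omega_2$. Place them in order along a segment, with disjoint closures, so that they converge to a point $x_*$. Put $\tau_i=\varrho^i$. Rescaling gives steady states $U_i$ in $\OO_i$ and solutions $Y_i$ in $\OO_i\cup\OO_{i+1}$ with
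\[
\sup_t\|Y_i(t)\|^2\le C/\tau_i,\qquad|Y_i(-t)-U_i|+|Y_i(t)-U_{i+1}|\le Ce^{-ct/\tau_i}\quad(t\ge0).
\]
Take $i_0$ large, with $\sum_{j\ge i_0}2j^2\tau_j<T$. The constants $C,c$ below do not depend on $i$ or $i_0$. Set $t_{i_0}=0$ and $t_i=T-\sum_{j\ge i}2j^2\tau_j$ for $i>i_0$. Define
\[
\bar y(t)=Y_i(t-t_{i+1}+i^2\tau_i)\qquad\text{for }t\in I_i:=[t_i,t_{i+1}),
\]
extended by zero. The jump of $\bar y$ at $t_{i+1}$ has $L^2$ norm at most $Ce^{-ci^2}$.

\textbf{Step 2: corridors.} Form $\OO$ from the annuli $\OO_i$, $i\ge i_0$, by joining the outer circles of consecutive annuli with narrow corridors, rounded at the junctions. This set is connected, lies in a fixed ball, and has smooth boundary away from $x_*$.

Each $Y_i$ solves the 2D NSE in a smooth open set, with values in $\VV$ and with the bounded force $\nu\|Y_i\|^2Y_i$. By the classical regularity theorem \cite[Chapter III]{Te}, on bounded time intervals $Y_i\in L^2_tH^2_x$, $Y_i'\in L^2_tL^2_x$, and the pressure $\varpi$ is in $L^2_tH^1_x$. Let $\mathbf n$ be the outer normal of $\OO_i\cup\OO_{i+1}$. Integration by parts shows that on $I_i$, in $\VV(\OO)'$,
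\[
\bar y'+\nu A\bar y+B(\bar y,\bar y)=\nu\|\bar y\|^2\bar y+r,\qquad
\langle r,\varphi\rangle=\int_{\OO\cap\partial(\OO_i\cup\OO_{i+1})}(\nu\partial_{\mathbf n}\bar y-\varpi\mathbf n)\cdot\varphi .
\]
The integral is over the openings of at most three corridors. The trace constants for $\varphi$ on these circles do not depend on the corridors. Hence $\|r\|_{L^2(I_i;\VV')}\to0$ as those openings shrink, uniformly in the other corridors. Each corridor affects at most three intervals. We can therefore choose the widths so that
\[
\frac2\nu\int_{I_i}\|r\|_{\VV'}^2\,dt\le e^{-2i^2}\qquad\text{for all }i\ge i_0 .
\]

\textbf{Step 3: an exact solution.} Let $\eta(t)=M/\tau_i$ on $I_i$, with $M$ large. Let $y$ be the maximal velocity in $\OO$ for $\beta=0$, the force $\eta\bar y$ and the datum $y_0=\bar y(0)$. Theorem \ref{local} applies on each compact subinterval of $[0,T)$. Since $\pi_yy=0$, the same $y$ solves the equation with the force
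\[
f_0=-\eta w,\qquad w=y-\bar y .
\]
We have $(\pi_y\bar y,w)=-|w|^2(1-|w|^2/4)$. With \eqref{sphere}, this gives on $I_i$
\[
\tfrac12(|w|^2)'+\nu\|w\|^2=-b(w,\bar y,w)+\tfrac\nu2(\|y\|^2+\|\bar y\|^2)|w|^2-\eta|w|^2\bigl(1-\tfrac14|w|^2\bigr)-\langle r,w\rangle .
\]
Use $\|y\|^2\le2\|w\|^2+2\|\bar y\|^2$, \eqref{lady} and Young's inequality. As long as $|w|\le\frac12$, we obtain
\[
(|w|^2)'+\tfrac\nu2\|w\|^2\le(C\|\bar y\|^2-\eta)|w|^2+\tfrac2\nu\|r\|_{\VV'}^2\le-\tfrac2{\tau_i}|w|^2+\tfrac2\nu\|r\|_{\VV'}^2 ,
\]
where $M$ is fixed independently of $i$ and $i_0$.

Suppose that $|w(t_i)|\le\frac14$, which holds for $i=i_0$. Then
\[
|w(t)|\le|w(t_i)|\,e^{-(t-t_i)/\tau_i}+e^{-i^2}<\tfrac12\qquad\text{on }I_i,
\]
and $\int_{I_i}\|w\|^2$ stays finite. By Theorem \ref{local}, $y$ exists up to $t_{i+1}$. Adding the jump of $\bar y$, we get $|w(t_{i+1})|\le Ce^{-ci^2}\le\frac14$ if $i_0$ is large. By induction, $y$ exists on $[0,T)$, and on $I_i$
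\[
|w|\le Ce^{-ci^2},\qquad|f_0|\le CM\varrho^{-i}e^{-ci^2}.
\]
The last bound is at most $\eps_0$ when $i_0$ is large.

As $t\uparrow T$, we have $|y-\bar y|\to0$, and the support of $\bar y(t)$ shrinks to $x_*$. So the energy concentrates at $x_*$ and $y(t)\rightharpoonup0$. Since $|y|=1$ and $\VV\subset\HH$ is compact, $\|y(t)\|\to\infty$. This proves (i).

For (ii), Lemma \ref{temp} gives a temperature $\theta$ on $[0,T)$ for this velocity. Take $f=f_0-\beta\Proj_\HH(\theta e_2)$.
\end{proof}

\section{Optimal control problem}\label{s4}
We return to any of the settings (D), (N), (P). Fix $X_0\in\M$, a background force $f_b\in L^\infty(0,T;\HH)$, a separable Hilbert space $U$, a bounded linear operator $\cB:U\to\HH$ and a set $K\subset U$. Given $(y_d,\theta_d)\in L^2(0,T;\cH)$ and $(y_f,\theta_f)\in\cH$, we use the cost of \cite{MMS}:
\begin{equation}\label{cost}
J(y,\theta,h)=\frac12\int_0^T\Bigl(|y-y_d|^2+\|y\|^2+|\theta-\theta_d|^2+\|h\|_U^2\Bigr)dt+\frac12|y(T)-y_f|^2+\frac12|\theta(T)-\theta_f|^2 .
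\end{equation}

\begin{definition}[Admissible class]
The class $\mathcal A_{ad}$ consists of the triplets $(y,\theta,h)$ such that $h\in L^2(0,T;U)$, $h(t)\in K$ almost everywhere, and $(y,\theta)$ solves \eqref{sys} on $[0,T]$ with datum $X_0$ and force $f=f_b+\cB h$. An \emph{optimal triplet} is a minimizer of $J$ on $\mathcal A_{ad}$.
\end{definition}
No control of finite cost is excluded by this definition. Indeed, by Theorem \ref{local}, a control without a global state has $\int\|y\|^2=\infty$.

\begin{theorem}\label{exist}
If $K$ is closed and convex and $\cB K$ contains at least two points, then an optimal triplet exists.
\end{theorem}
\begin{proof}
Choose $k_\pm\in K$ with $\cB k_+\ne\cB k_-$. Proposition \ref{switch}, with $f=f_b+\frac12\cB(k_++k_-)$ and $\phi=\frac12\cB(k_+-k_-)$, shows that $\mathcal A_{ad}\ne\emptyset$.

Let $(y_n,\theta_n,h_n)$ be a minimizing sequence. The cost bounds $h_n$ in $L^2(0,T;U)$ and $y_n$ in $L^2(0,T;\VV)$. Lemma \ref{temp} then bounds $\theta_n$ in $L^2(0,T;V)$. The multipliers are bounded only in $L^1(0,T)$, so we remove them before passing to the limit. Put
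\[
u_n=\exp\Bigl(-\int_0^t\mu_n\Bigr)y_n,\qquad z_n=\exp\Bigl(-\kappa\int_0^t\|\theta_n\|^2\Bigr)\theta_n .
\]
Then $C^{-1}\le|u_n|,|z_n|\le C$, and
\begin{equation}\label{unn}
u_n'+\nu Au_n+B(y_n,u_n)=|u_n|F_n,\qquad z_n'+\kappa\mathcal Az_n+y_n\cdot\nabla z_n=0 .
\end{equation}
Thus $(u_n,z_n)$ is bounded in $L^2(0,T;\cV)\cap H^1(0,T;\cV')$. By the Aubin--Lions lemma, a subsequence converges to some $(u,z)$ weakly in that space, strongly in $L^2(0,T;\cH)$, and in $\cH$ at almost every time. We may also assume that $h_n\rightharpoonup h$, and then $h(t)\in K$ almost everywhere.

The limit $(u,z)$ is continuous in $\cH$, starts at $X_0$, and satisfies $|u|,|z|\ge C^{-1}$. Put $y=u/|u|$ and $\theta=z/|z|$. Then $(y_n,\theta_n)\to(y,\theta)$ strongly in $L^2(0,T;\cH)$ and weakly in $L^2(0,T;\cV)$. The products $y_n\otimes u_n$ and $y_nz_n$ converge in $L^1$ and are bounded in $L^2$, so they converge weakly in $L^2$. Also $|u_n|F_n\rightharpoonup|u|F$ in $L^2(0,T;\HH)$. Hence \eqref{unn} holds in the limit. Its energy identities give $(\log|u|)'=-\mu$ and $(\log|z|)'=-\kappa\|\theta\|^2$. So $(y,\theta)$ solves \eqref{sys}, and $(y,\theta,h)\in\mathcal A_{ad}$.

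For the terminal terms, the same identities give
\[
|u_n(T)|^2+2\nu\int_0^T\|u_n\|^2=1+2\int_0^T(|u_n|F_n,u_n)\longrightarrow|u(T)|^2+2\nu\int_0^T\|u\|^2 .
\]
Together with weak convergence, this yields $u_n(T)\to u(T)$ strongly. Likewise $z_n(T)\to z(T)$. So the terminal terms of $J$ converge. The other terms are weakly lower semicontinuous, and $(y,\theta,h)$ is optimal.
\end{proof}

\begin{remark}\label{sharp}
Theorem \ref{exist} becomes false if $\|y\|^2$ is deleted from \eqref{cost}. Take the domain and datum of Theorem \ref{blow}(ii), let $f_b$ be its force, and let $(y_d,\theta_d)$ be the singular solution. Take $K=U=\HH$, $\cB=I$, $y_f=0$ and $\theta_f=0$. The terminal terms add up to $1$, so the modified cost is at least $1$. Equality requires $h=0$, which is not admissible. On the other hand, let $h=0$ on $[0,T-\tau]$ and apply Proposition \ref{switch} on $[T-\tau,T]$ with a fixed $\phi$. This control is admissible and costs at most $1+C\tau$. So the infimum is $1$, and it is not attained.
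\end{remark}

\subsection{The linearized problem}
Let $X=(y,\theta)$ be a solution on $[0,T]$ with force $f\in\cR$. The derivative $\cK=D_XN(X,f)$ acts on $Z=(\eta,\xi)$ by
\[
\cK Z=\begin{pmatrix}
-B(y,\eta)-B(\eta,y)+\mu\eta+\bigl[2\nu(\nabla y,\nabla\eta)-(F,\eta)\bigr]y+\beta\pi_y\Proj_\HH(\xi e_2)\\[2pt]
-y\cdot\nabla\xi-\eta\cdot\nabla\theta+\kappa\|\theta\|^2\xi+2\kappa(\nabla\theta,\nabla\xi)\theta
\end{pmatrix}.
\]
For $I\subset[0,T]$ put
\[
\omega(I)=\|X\|_{L^4(I\times\OO)}+\|X\|_{L^2(I;\cV)}+\|X\|_{L^2(I;\cV)}^2+\int_I(1+|f|)\,dt .
\]
This quantity tends to zero uniformly with the length of $I$.

\begin{proposition}\label{linz}
The map $Z\mapsto(Z'+\mathbb AZ-\cK Z,Z(0))$ is an isomorphism from $\cW([0,T])$ onto $\cG([0,T])\times\cH$.
\end{proposition}
\begin{proof}
The four transport terms of $\cK Z$ are bounded in $L^2(I;\cV')$ by $C\omega(I)\|Z\|_{\cE(I)}$. The other terms have the same bound in $L^1(I;\cH)$. Apply Lemma \ref{pert}(ii).
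\end{proof}

\subsection{The adjoint system}
Write $\langle B'(y)^*p,\eta\rangle=b(y,\eta,p)+b(\eta,y,p)$. Transposing $\cK$ and adding the derivative of the cost, we obtain
\begin{equation}\label{adj}
\begin{cases}
-p'+\nu Ap=-B'(y)^*p+\mu p+(y,p)(2\nu Ay-F)-q\nabla\theta+(y-y_d)+Ay&\text{in }\VV',\\
-q'+\kappa\mathcal Aq=y\cdot\nabla q+\kappa\|\theta\|^2q+2\kappa(\theta,q)\mathcal A\theta+\beta(\pi_yp)\cdot e_2+(\theta-\theta_d)&\text{in }V',\\
p(T)=y(T)-y_f,\qquad q(T)=\theta(T)-\theta_f .
\end{cases}
\end{equation}

\begin{proposition}\label{adjp}
For every $f\in\cR$, system \eqref{adj} has a unique solution $\Psi=(p,q)\in\cW([0,T])$.
\end{proposition}
\begin{proof}
The equations read $-\Psi'+\mathbb A\Psi=\cK^*\Psi+G$, with $G=(y-y_d+Ay,\theta-\theta_d)\in L^2(0,T;\cV')$. Each term of $\cK^*\Psi$ is bounded by $C\omega(I)\|\Psi\|_{\cE(I)}$ in one of three spaces:
\begin{itemize}
\item $b(y,\cdot,p)$, $y\cdot\nabla q$, $(y,p)Ay$ and $(\theta,q)\mathcal A\theta$ in $L^2(I;\cV')$;
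\item $b(\cdot,y,p)$ and $q\nabla\theta$ in $L^{4/3}(I\times\OO)$;
\item the remaining terms in $L^1(I;\cH)$.
\end{itemize}
Reverse time and apply both parts of Lemma \ref{pert}.
\end{proof}

\section{First-order necessary optimality conditions}\label{s5}

\begin{theorem}\label{main}
Consider any of the settings {\rm(D)}, {\rm(N)}, {\rm(P)}, with $\nu,\kappa>0$, $\beta\ge0$ and $X_0\in\M$. Let $K\subset U$ be any set, and let $(y^*,\theta^*,h^*)$ be an optimal triplet for \eqref{cost}. Let $(p,q)\in\cW([0,T])$ be the unique solution of \eqref{adj} along $(y^*,\theta^*)$. Then, for almost every $t$,
\begin{equation}\label{pmp}
\tfrac12\|h^*(t)\|_U^2+\bigl(\pi_{y^*(t)}p(t),\cB h^*(t)\bigr)=\min_{k\in K}\Bigl\{\tfrac12\|k\|_U^2+\bigl(\pi_{y^*(t)}p(t),\cB k\bigr)\Bigr\}.
\end{equation}
If $K$ is closed and convex and $\cB K$ contains at least two points, then optimal triplets exist, and every optimal control has the continuous representative
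\begin{equation}\label{proj}
h^*(t)=\Proj_K\bigl(-\cB^*\pi_{y^*(t)}p(t)\bigr),\qquad t\in[0,T].
\end{equation}
\end{theorem}

\begin{remark}
Take setting (P), $X_0\in\cV\cap\M$, $K=U=\HH$, $\cB=I$ and $f_b=0$. By uniqueness, our states and adjoint states are those of \cite{MMS}, and \eqref{proj} is the formula $h^*=-\pi_{y^*}p$ of \cite[Theorem 4.1]{MMS}. Theorem \ref{main} also covers controls supported in a subdomain with pointwise bounds. It even covers a single scalar control of arbitrarily small amplitude: $U=\R$, $\cB h=h\phi$ with $\phi\ne0$, and $K=[-\eps,\eps]$.
\end{remark}

By Theorem \ref{blow}, the control-to-state map need not be defined everywhere. The next result is what the proof requires in place of global well-posedness.

\begin{proposition}\label{diff}
The set $\cR$ is open in $L^1(0,T;\HH)$, and the solution map $\mathcal S:\cR\to\cW([0,T])$ is real analytic. Its derivative $Z=\mathcal S'(f)g$ solves
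\begin{equation}\label{der}
Z'+\mathbb AZ=\cK Z+(\pi_yg,0),\qquad Z(0)=0 .
\end{equation}
\end{proposition}
\begin{proof}
The map $(X,f)\mapsto(X'+\mathbb AX-N(X,f),X(0)-X_0)$ is a continuous polynomial from $\cW([0,T])\times L^1(0,T;\HH)$ to $\cG([0,T])\times\cH$. Its zeros are exactly the global solutions together with their forces. At each zero, its derivative in $X$ is an isomorphism by Proposition \ref{linz}. The analytic implicit function theorem and the uniqueness in Theorem \ref{local} give the claims.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
For $f\in\cR$ let $j(f)=J(\mathcal S(f),0)$, and put $f^*=f_b+\cB h^*$. By Proposition \ref{diff}, $j$ is Fr\'echet differentiable in the norm of $L^1(0,T;\HH)$. Let $Z=(\eta,\xi)$ solve \eqref{der} at $f^*$. The product rule for $(Z,(p,q))$, together with \eqref{adj}, gives
\[
j'(f^*)g=\int_0^T\Bigl[\langle y^*-y_d+Ay^*,\eta\rangle+(\theta^*-\theta_d,\xi)\Bigr]dt+(p(T),\eta(T))+(q(T),\xi(T))=\int_0^T(\pi_{y^*}p,g)\,dt .
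\]

Let $t\in(0,T)$ be a Lebesgue point of $h^*$ and of $\|h^*\|_U^2$, with $h^*(t)\in K$. For $k\in K$, let $h_\tau=k$ on $[t,t+\tau]$ and $h_\tau=h^*$ elsewhere. Then $\|\cB(h_\tau-h^*)\|_{L^1(0,T;\HH)}=O(\tau)$. Since $\cR$ is open, $h_\tau$ is admissible for small $\tau$. Optimality gives
\[
0\le\int_t^{t+\tau}\Bigl[\bigl(\pi_{y^*}p,\cB(k-h^*)\bigr)+\tfrac12\|k\|_U^2-\tfrac12\|h^*\|_U^2\Bigr]ds+o(\tau).
\]
The function $\pi_{y^*}p$ is continuous with values in $\HH$. Dividing by $\tau$ and letting $\tau\downarrow0$ proves \eqref{pmp}.

Completing the square in \eqref{pmp} shows that $h^*(t)$ is a point of $K$ nearest to $-\cB^*\pi_{y^*(t)}p(t)$. For closed convex $K$ this is \eqref{proj}, and its right side is continuous in $t$. The existence statement is Theorem \ref{exist}.
\end{proof}

\end{document}
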